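# Optimal Convex Learning under Outliers and Wasserstein Perturbations via Lifted Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust Distributionally Robust Optimization (DRO) aims to learn from data in which a fraction $\varepsilon$ of the points is arbitrary and the rest has been moved by an average distance $\rho$. Efficient methods with dimension-free error are known when the loss depends on a few linear features of the data. We give such a method for general convex losses, smooth or not. Suppose that the subgradients have covariance at most $\sigma^2I$, the decision set in $\mathbb R^d$ has radius $D$, and the optimal loss is $\lambda$-Lipschitz in the data. Then one convex program attains excess risk $O(\lambda\rho+\sigma D\sqrt\varepsilon)+\tilde O(\sigma D\sqrt{d/n})$, which is minimax optimal up to the logarithm in the last term. The program is solvable in polynomial time whenever $\varepsilon$ is bounded away from $1/2$. It has the form of an unbalanced optimal transport DRO objective whose prior function is optimized together with the decision. For sub-Gaussian subgradients, a variant of degree $q$ improves $\sqrt\varepsilon$ to $\sqrt q\,\varepsilon^{1-1/q}$.

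## 1 Introduction

We study the minimization of a risk $F(\theta)=\mathbb E_{\xi\sim\mathbb P^*}[l(\theta,\xi)]$ over a compact convex set $\Theta\subset\mathbb R^d$, where $l$ is convex in $\theta$ and $\mathbb P^*$ is known only through $n$ samples. Real samples are often corrupted in two ways. A few are outliers, and all of the others may carry small measurement errors. Empirical risk minimization tolerates the second kind of corruption, and robust statistics handles the first. Their combination is the subject of outlier-robust Wasserstein DRO [1, 2].

Wang, Shen, Zavlanos and Johansson [1] approach this problem through Unbalanced Optimal Transport (UOT). For a general convex loss, they minimize

$$\lambda\beta\log\mathbb E_{\zeta\sim\hat{\mathbb P}}\exp\Big(\sup_\xi\{l(\theta,\xi)-h(\xi)-\lambda c(\xi,\zeta)\}/(\lambda\beta)\Big),\tag{1}$$

where $\hat{\mathbb P}$ is the observed distribution and $c$ is a transport cost. The user must supply a prior function $h$ that is large at the outliers, and no bound on the excess risk is given. This leaves a basic question. Can every convex loss be learned efficiently, at the optimal rate, without a description of the outliers?

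Two lines of work give partial answers. The first repairs the data distribution. For data with bounded covariance and Lipschitz losses that depend on $m$ linear features, [3] obtains error of order $\rho+\sqrt{m\varepsilon}$, plus a sampling term that decays as $n^{-1/\max(m,2)}$. The authors of [4] allow stronger local perturbations and obtain smaller errors under lighter tails. For a loss without such structure, $m$ is the dimension of the data. The second line aggregates gradients robustly [5, 6]. With outliers only, [6] attains the optimal rate for smooth risks, up to logarithms, under a covariance bound on the gradients. However, an arbitrarily small displacement of the data can change the subgradients of a nonsmooth loss completely, as Section 2 shows. Related results concern generalized linear models with a Wasserstein shift at test time [7], and semi-infinite ambiguity sets calibrated by median-of-means [8].

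The main contribution of this paper is a positive answer to the question above. We construct a convex program of polynomial size whose solution satisfies

$$F(\hat\theta)-\min_\Theta F=O\big(\lambda\rho+\sigma D\sqrt\varepsilon\big)+\tilde O\big(\sigma D\sqrt{d/n}\big).$$

No smoothness or low-dimensional structure is assumed. The Lipschitz constant of $F$, which may be far larger than the noise level $\sigma$, appears only inside a logarithm. To our knowledge, no efficient method was known to have this guarantee. Our method takes medians of loss functions over committees of logarithmic size. Such a committee is large enough to have a majority of inliers, and small enough for its median to be convexified exactly. The key fact is that convexifying over a set of moments, in place of $\Theta$, costs no more than the statistical error.

The construction draws on several known ideas. Median-of-means risk minimization [9] is robust but nonconvex. Its semidefinite relaxation for mean estimation is due to [10], and our Lemma 3 is a version of a lemma in [11]. Giving each sample its own parameter inside a shared ellipsoid of bounded trace originates in [12]. Small committees come from Byzantine agreement [13], and we convexify by disjunctive programming [14]. The sub-Gaussian extension uses clipping as in [15] and sum-of-squares certificates [16, 17, 18]. Adaptation to $\varepsilon$ uses Lepski's method, as in [19].

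Section 2 defines the problem. Section 3 introduces the program and bounds its excess risk. Section 4 shows how to solve it, Section 5 examines which parameters must be known, and Section 6 concludes. The proofs are in the Appendix.

## 2 Problem definition and preliminaries

Let $(\Xi,c)$ be a metric space. We assume that $0\in\Theta$ and that $\|\theta\|\le D$ on $\Theta$. Each $l(\cdot,\xi)$ is convex and Lipschitz on $\Theta$, with a constant that may depend on $\xi$. Subtracting $l(0,\xi)$ does not change excess risks, so we normalize $l(0,\xi)=0$. Let $\theta^*$ minimize $F$, and write $F^*=F(\theta^*)$.

**Assumption 1.** *There is a jointly measurable subgradient $g(\theta,\xi)\in\partial_\theta l(\theta,\xi)$, and there are $\sigma,G>0$, such that for all $\theta\in\Theta$,*
$$\mathrm{Cov}_{\mathbb P^*}[g(\theta,\xi)]\preceq\sigma^2I,\qquad\|\bar g(\theta)\|\le G,\qquad\text{where }\bar g(\theta):=\mathbb E_{\mathbb P^*}[g(\theta,\xi)].$$

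This is the covariance condition of [5, 6]. As in [1, 20], we use the Wasserstein-robust loss
$$f_\lambda(\theta,\zeta)=\sup_{\xi\in\Xi}\{l(\theta,\xi)-\lambda c(\xi,\zeta)\},$$
which is convex in $\theta$.

**Assumption 2.** *The function $l(\theta^*,\cdot)$ is $\lambda$-Lipschitz. Each $f_\lambda(\cdot,\zeta)$ is finite and Lipschitz on $\Theta$, with an arbitrary constant.*

If $l(\theta,\cdot)$ is $\lambda$-Lipschitz for every $\theta$, then $f_\lambda=l$, and the learner need not know $\lambda$.

The corruption model is that of [2, 3]. Clean points $\xi_1,\dots,\xi_n$ are drawn independently from $\mathbb P^*$. An adversary inspects all of them and returns $\zeta_1,\dots,\zeta_n$ such that, for some $\mathcal I\subset[n]$,

$$|\mathcal I|\ge(1-\varepsilon)n,\qquad\sum_{i\in\mathcal I}\rho_i\le n\rho,\qquad\rho_i:=c(\xi_i,\zeta_i).\tag{2}$$

The adversary does not see the learner's random choices. It may reorder the points, so the learner first shuffles them uniformly. In the new order, the clean points are again independent with law $\mathbb P^*$. We fix $\kappa\in(0,1/16]$ with $\varepsilon\le1/2-4\kappa$. The symbol $C$ denotes absolute constants, and $C_\kappa$ denotes constants that depend only on $\kappa$.

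**Why aggregating gradients fails.** Let $\Theta$ be the unit ball, with $d\ge2$, and let $v_0,\dots,v_d$ be the unit vertices of a regular simplex. On $\Xi=\mathbb R^{d+1}$ with the maximum norm, take
$$l(\theta,\xi)=\max_a\{G\langle v_a,\theta\rangle+\xi_a\}-\max_a\xi_a.$$
Let $\mathbb P^*$ be the point mass at $-3Ge_o$ for an unknown index $o$. Then $\lambda=2$, every $\sigma>0$ is admissible, and $F(\theta)=G\max_{a\ne o}\langle v_a,\theta\rangle$. The origin has excess risk at least $F(0)-F(v_o)=G/d$.

The adversary splits the sample into $d+1$ equal parts. It shifts part $a\ne o$ by $\rho e_a$ and replaces part $o$ by the outlier $\rho e_o$. For $\|\theta\|\le\rho/(2G)$, the loss of part $a$ is now $G\langle v_a,\theta\rangle$, whatever $o$ is. A deterministic, orthogonally equivariant aggregator of this multiset of gradients returns zero. Gradient descent therefore never leaves the origin, although $G/d$ can be arbitrarily large compared with $\rho$.

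## 3 Distributionally robust optimization with lifted medians

### 3.1 The lifted problem

Fix a tolerance $\eta>0$, a failure probability $\delta\in(0,1)$ and an integer $N\le n$. Form $N$ disjoint blocks of $b=\lfloor n/N\rfloor$ consecutive points. Let $f_j(\theta)$ be the average of $f_\lambda(\theta,\zeta_i)$ over block $j$.

Let $k$ be the smallest odd integer that is at least $\kappa^{-2}\log(16N/\delta)$. A *committee* $T$ is a list of $k$ independent uniform indices from $[N]$, counted with multiplicity. We draw $N$ independent committees and set
$$\phi_T(\theta)=\operatorname{median}_{j\in T}f_j(\theta).$$

These functions are not convex, and we convexify them on a larger space. For an even $q\ge2$, let $\mathcal K_q$ be the set of linear functionals $Z$ on polynomials of degree at most $q$ in $u\in\mathbb R^d$ that satisfy

$$Z[1]=1,\quad Z[p^2]\ge0\ \ (\deg p\le q/2),\quad Z[(1+\|u\|^2)^{q/2}]\le2^{q/2},\quad\theta(Z):=D\,Z[u]\in\Theta.\tag{3}$$

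This set is compact and convex. For each $\theta\in\Theta$, it contains the evaluation $Z_\theta$ at $u=\theta/D$. When $q=2$, it can be identified with the set of pairs $(\theta,M)$ such that $\theta\in\Theta$, $M\succeq\theta\theta^\top$ and $\operatorname{tr}M\le D^2$.

For a continuous $\phi:\Theta\to\mathbb R$, the *lifted envelope* $\hat\phi$ is the largest convex function on $\mathcal K_q$ that lies below $Z\mapsto\phi(\theta(Z))$.

We identify $x=(x_0,x')\in\mathbb R^{d+1}$ with the affine function $x(\theta)=x_0+\langle x',\theta\rangle/D$, and write $P_Z(x)=Z[(x_0+\langle x',u\rangle)^q]$. This quantity is linear in $Z$. For $S\subset[N]$, a committee is *$S$-regular* if at least $(1/2+\kappa)k$ of its entries lie in $S$.

**Lemma 1.** *We have $x(\theta(Z))^q\le P_Z(x)$ for all $x$ and all $Z\in\mathcal K_q$. Moreover, let $A$ be an affine function, and suppose that $f_j\ge A+x_j-r$ on $\Theta$ for all $j\in S$, where $x_j\in\mathbb R^{d+1}$ and $r\ge0$. If $T$ is $S$-regular, then for all $w>0$ and $Z\in\mathcal K_q$,*

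$$\phi_T(\theta(Z))\ge A(\theta(Z))-r-w-\frac{1}{\kappa k\,w^{q-1}}\sum_{j\in T\cap S}P_Z(x_j).\tag{4}$$

The proof is in Appendix 7.1. The right side of (4) is affine in $Z$, so it is also a lower bound for $\hat\phi_T$. We will take $A$ to be a tangent of $F$, and $A+x_j$ to be the corresponding tangent of a *clean* block. The subgradients of the observed losses never enter the error, and neither does the slope of $A$.

### 3.2 Bounded covariance

With $q=2$, we consider the convex problem

$$\min_{Z\in\mathcal K_2}\ \Psi_N(Z):=\eta\log\Big(\frac1N\sum_T\exp\big(\hat\phi_T(Z)/\eta\big)\Big).\tag{5}$$

Define
$$\Gamma=d\log(2+4GD/\eta)+\log(2/\delta),\qquad N_0=\lceil2\kappa^{-2}\Gamma\rceil,$$
$$r=2\lambda\rho/\kappa,\qquad e_N=41\kappa^{-2}\sigma D\sqrt{N/n}+2\eta.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $N_0\le N\le n$ and $N\ge\min\{4\varepsilon n,n\}$. With probability at least $1-\delta$,*

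$$\Psi_N(Z_{\theta^*})\le F^*+r+e_N,\qquad\Psi_N(Z)\ge F(\theta(Z))-r-e_N\quad\text{for all }Z\in\mathcal K_2.\tag{6}$$

*In particular, for $N=\min\{n,\max\{N_0,\lceil4\varepsilon n\rceil\}\}$, every $\eta$-minimizer $\hat Z$ of (5) satisfies*

$$F(\theta(\hat Z))-F^*\le C_\kappa\Big(\lambda\rho+\sigma D\sqrt{\varepsilon+\Gamma/n}\Big)+5\eta.\tag{7}$$

The proof is in Appendix 7.3. Taking $\eta=\sigma D/\sqrt n$ gives the rate stated in the introduction.

**Optimality.** Even when $\rho=0$, every estimator has worst-case excess risk $\Omega(\sigma D\sqrt\varepsilon+\sigma D\sqrt{d/n})$ with constant probability, for large enough $d$ and $n$ [6]. For the remaining term, take $l(\theta,\xi)=\lambda\langle\theta,\xi\rangle/D$ on the ball of radius $D$, with the Euclidean cost. The adversary can move either of the point masses at $\pm\rho e_1$ to the origin. The two excess risks of any decision sum to $2\lambda\rho$. Hence (7) is optimal up to the logarithm in $\Gamma$.

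**Comparison with UOT-DRO [1].** Write an affine function on $\mathcal K_2$ as $\alpha(\theta,M)=\alpha_0+\langle\alpha_1,\theta\rangle-\langle Q,M\rangle$. Let $\tilde c(\alpha,T)=\max_Z[\alpha(Z)-\phi_T(\theta(Z))]_+$. Since $\hat\phi_T$ is the supremum of its affine minorants,
$$\hat\phi_T(\theta,M)=\sup_\alpha\big\{\alpha_0+\langle\alpha_1,\theta\rangle-\langle Q,M\rangle-\tilde c(\alpha,T)\big\}.$$
Thus (5) has the form (1). The data points are committees, which are transported to quadratic functions at cost $\tilde c$. The prior function is $h(\alpha)=\langle Q,M\rangle$, and the program chooses $M$ itself.

**Comparison with earlier rates.** The bounds of [3, 4] restrict the covariance of the data and allow nonconvex losses, so their hypotheses differ from ours. Both settings include $l=\psi(W\xi)$, where $\psi$ is convex and $1$-Lipschitz, $\mathbb E[\xi\xi^\top]\preceq I$, and $W$ ranges over a convex set of $m\times p$ matrices of operator norm at most one. There, (7) gives $O(\rho+\sqrt{m\varepsilon})+\tilde O(m\sqrt{p/n})$, which removes the $n^{-1/m}$ decay. The bounds of [6] require convexity of $F$ only. They do not allow $\rho>0$, and for nonsmooth risks they have $\sigma+G$ in place of $\sigma$.

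### 3.3 Sub-Gaussian subgradients

**Assumption 3.** *For all $\theta\in\Theta$, $v\in\mathbb R^d$ and $p\ge1$, we have $\|\langle g(\theta,\xi)-\bar g(\theta),v\rangle\|_{L^p}\le\sigma\sqrt p\,\|v\|$.*

To exploit light tails, we take $N=n$ and use the medians only to clip the individual losses. For $\tau>0$, let $\phi_{i,T}=\operatorname{median}\{\phi_T-\tau,\ f_i,\ \phi_T+\tau\}$, and consider

$$\min_{Z\in\mathcal K_q}\ \Psi^\tau(Z):=\eta\log\Big(\frac1n\sum_T\exp\Big(\frac1{\eta n}\sum_{i=1}^n\hat\phi_{i,T}(Z)\Big)\Big).\tag{8}$$

**Theorem 2.** *Let Assumptions 1–3 hold, let $\varepsilon>0$, and let $q\ge2$ be even. For a sufficiently large $C$, suppose that*
$$n\ge C(\kappa\varepsilon)^{-2}\big((d+2)^q+\Gamma\big),\qquad\tau=r+C\sigma D\sqrt{q/\kappa}\;\varepsilon^{-1/q}.$$
*With probability at least $1-\delta$, every $\eta$-minimizer $\hat Z$ of (8) satisfies*
$$F(\theta(\hat Z))-F^*\le(2+C_\kappa\varepsilon)\lambda\rho+C_\kappa\sigma D\sqrt q\,\varepsilon^{1-1/q}+3\eta.$$

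The proof is in Appendix 7.4. For fixed $q$, the sample size and running time are polynomial. Taking $q\approx\log(1/\varepsilon)$ gives error $O(\lambda\rho+\sigma D\varepsilon\sqrt{\log(1/\varepsilon)})$ at quasi-polynomial cost. This dependence on $\varepsilon$ is optimal already for mean estimation, where statistical-query lower bounds also indicate that a cost of $d^{\Omega(q)}$ is needed for error $\varepsilon^{1-1/q}$; see [18, Section 1]. Theorem 2 is the counterpart, for general convex losses under (2), of the mean estimation rate in [4, Theorem 1.6].

## 4 Algorithm design

The median is a minimum of at most $2^k$ convex functions:
$$\phi_T=\min_J f_J,\qquad f_J=\max_{j\in J}f_j,$$
where $J$ ranges over the sublists of $T$ of length $(k+1)/2$. Likewise, $\phi_{i,T}$ is the minimum of the convex functions $f_J+\tau$ and $\max\{f_i,f_J-\tau\}$. The number of pieces is polynomial, because $2^k\le4(16N/\delta)^{1/\kappa^2}$.

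Let $\mathcal C$ be the cone generated by $\mathcal K_q$. If $\phi=\min_{a\le K}\varphi_a$ with each $\varphi_a$ convex and continuous, then

$$\hat\phi(Z)=\min\Big\{\sum_{a=1}^KW_a[1]\,\varphi_a\Big(\frac{D\,W_a[u]}{W_a[1]}\Big):\ W_a\in\mathcal C,\ \sum_aW_a=Z\Big\},\tag{9}$$

where a term with $W_a=0$ equals zero.

---
**Algorithm 1:** Learning with lifted medians

**Require:** Data $\zeta_1,\dots,\zeta_n$, parameters $N,\eta,\delta,\kappa$, and, for (8), $q$ and $\tau$

1. Shuffle the data and form the block losses $f_1,\dots,f_N$.
2. Draw $N$ committees of size $k$.
3. Substitute (9) for each envelope in (5) or (8).
4. Minimize over $Z$ and all the $W_a$ jointly, to accuracy $\eta$, by the ellipsoid method.
5. Return $\hat\theta=\theta(Z)$.

---

**Theorem 3.** *Suppose that $\Theta$ has a separation oracle and contains the ball of radius $D_0>0$ about the origin. Suppose that values and subgradients of each $f_\lambda(\cdot,\zeta_i)$ can be evaluated, and that $|f_\lambda(\cdot,\zeta_i)|\le B$ on $\Theta$. For fixed $\kappa$, Algorithm 1 finds an $\eta$-minimizer using a number of oracle calls and real operations that is polynomial in*
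$$n/\delta,\qquad(d+1)^q,\qquad\log(D/D_0),\qquad\log(2+(B+\tau)/\eta),$$
*where $\tau=0$ for (5). A repeated version has the guarantees of Theorems 1 and 2, with cost polynomial in $n$ and $\log(1/\delta)$ in place of $n/\delta$.*

The proof is in Appendix 7.5. Evaluating $f_\lambda$ is the inner maximization that is also required in [1, 20]. When the loss is $\lambda$-Lipschitz in the data at every $\theta$, a first-order oracle for $l$ suffices.

## 5 Parameter selection

The program (5) uses neither $\sigma$ nor $\rho$, and it needs only a crude upper bound on $G$. It does use an upper bound on $\varepsilon$. Sensitivity to that parameter is a central concern of [1], so we show that it can be exchanged for $\sigma$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Define $\Gamma$, $N_0$ and $k$ with $\delta/(2+\log_2n)$ in place of $\delta$, and suppose that $n\ge N_0$. There is an estimator that uses $\sigma$, but neither $\varepsilon$ nor $\rho$, such that with probability at least $1-\delta$,*
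$$F(\hat\theta)-F^*\le C_\kappa\Big(\lambda\rho+\sigma D\sqrt{\varepsilon+\Gamma/n}+\eta\Big).$$
*It runs in polynomial time under the conditions of Theorem 3.*

The proof is in Appendix 7.6.

One of $\varepsilon$ and $\sigma$ must be supplied. To see this, take $\Theta=[-1,1]$, $l=\theta\xi$ and $\rho=0$. In one instance, $\varepsilon=0$, and $\xi$ equals $19$ with probability $1/10$ and $-1$ otherwise. In another, $\xi\equiv-1$ and $\varepsilon=1/5$, and the adversary reproduces the first sample distribution up to total variation $o(1)$. With $\eta=n^{-1/2}$, the bound (7) tends to zero in both instances, since $\sigma$ can be taken arbitrarily small in the second. Yet the risks are $\theta$ and $-\theta$. Any single estimator therefore has excess risk at least $1$, with probability at least $1/2-o(1)$, in one of them.

## 6 Conclusion

We showed that general convex losses can be learned in polynomial time under outliers and Wasserstein perturbations, with optimal dependence on both. No description of the outliers is needed, because the prior function can be optimized within the program. The running time has a large exponent, which we have not tried to reduce. It remains open whether a stochastic subgradient method as cheap as that of [1] can match the guarantee, and whether the logarithm in $\Gamma$ is necessary.

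## References

[1] Z. Wang, Y. Shen, M. M. Zavlanos, and K. H. Johansson. Outlier-robust distributionally robust optimization via unbalanced optimal transport. *NeurIPS*, 2024.

[2] S. Nietert, Z. Goldfeld, and S. Shafiee. Outlier-robust Wasserstein DRO. *NeurIPS*, 2023.

[3] S. Nietert, Z. Goldfeld, and S. Shafiee. Robust distribution learning with local and global adversarial corruptions. *COLT*, 2024.

[4] T. Pittas and A. Pensia. Optimal robust estimation under local and global corruptions: Stronger adversary and smaller error. arXiv:2410.17230, 2024.

[5] I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, and A. Stewart. Sever: A robust meta-algorithm for stochastic optimization. *ICML*, 2019.

[6] C. Gao, A. Lowy, X. Zhou, and S. J. Wright. Optimal rates for robust stochastic convex optimization. *FORC*, 2025.

[7] S. Li, I. Diakonikolas, and J. Diakonikolas. Distributionally robust optimization with adversarial data contamination. arXiv:2507.10718, 2025.

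[8] L. Fang, J. Cheng, G. A. Hanasusanto, and Y. Wang. Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731, 2026.

[9] G. Lecué and M. Lerasle. Robust machine learning by median-of-means: Theory and practice. *Annals of Statistics*, 2020.

[10] S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Annals of Statistics*, 2020.

[11] J. Depersin and G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Annals of Statistics*, 2022.

[12] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

[13] G. Bracha. An O(log n) expected rounds randomized Byzantine generals protocol. *Journal of the ACM*, 1987.

[14] S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Mathematical Programming*, 1999.

[15] G. Lugosi and S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, 2021.

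[16] S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.

[17] P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

[18] I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194, 2024.

[19] A. Jain, A. Orlitsky, and V. Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. arXiv preprint, 2022.

[20] A. Sinha, H. Namkoong, R. Volpi, and J. Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571, 2017.

[21] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[22] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.

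## 7 Appendix

### 7.1 Proof of Lemma 1

Let $\theta=\theta(Z)$ and $a=x(\theta)$. The univariate polynomial $z^q-a^q-qa^{q-1}(z-a)$ is nonnegative, so it is a sum of squares. Substitute $z=x_0+\langle x',u\rangle$ and apply $Z$. Since $Z[z]=a$, we obtain $P_Z(x)\ge a^q$. In particular, $P_Z\ge0$.

More than $k/2$ entries $j$ of $T$ satisfy $f_j(\theta)\le\phi_T(\theta)$. Since $T$ is $S$-regular, at least $\kappa k$ of these lie in $S$. For each such entry,
$$A(\theta)-r-\phi_T(\theta)\le|x_j(\theta)|\le w+\frac{x_j(\theta)^q}{w^{q-1}}\le w+\frac{P_Z(x_j)}{w^{q-1}}.$$
Averaging over these entries and using $P_Z\ge0$ gives (4). ∎

### 7.2 Tangents and committees

Let $\mathcal N\subset\Theta$ consist of $\theta^*$ and a maximal $\eta/(2G)$-separated subset of $\Theta$. A volume comparison gives $|\mathcal N|\le(2+4GD/\eta)^d$.

The vector $\bar g(y)$ is a subgradient of $F$ at $y$. Let $A_y(\theta)=F(y)+\langle\bar g(y),\theta-y\rangle$. If $y\in\mathcal N$ is nearest to $\theta$, then

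$$F(\theta)\le F(y)+\langle\bar g(\theta),\theta-y\rangle\le A_y(\theta)+2G\|\theta-y\|\le A_y(\theta)+\eta.\tag{10}$$

The tangent of $l(\cdot,\xi)$ at $y$ equals $A_y+X_y(\xi)$, where
$$X_y(\xi)=\Big(l(y,\xi)-F(y)-\langle g(y,\xi)-\bar g(y),y\rangle,\ \ D\big(g(y,\xi)-\bar g(y)\big)\Big)$$
is a centered vector in $\mathbb R^{d+1}$. We have $l(y,\xi)=\int_0^1\langle g(ay,\xi),y\rangle\,da$. Minkowski's inequality therefore bounds the $L^2$ norm of the first coordinate of $X_y$ by $2\sigma D$. For $v=(v_0,v')$, it follows that

$$\|\langle X_y,v\rangle\|_{L^2}\le\sigma D(2|v_0|+\|v'\|)\le\sqrt5\,\sigma D\|v\|.\tag{11}$$

Under Assumption 3, the same argument gives $\|\langle X_y,v\rangle\|_{L^p}\le\sqrt{5p}\,\sigma D\|v\|$.

For $i\in\mathcal I$, we have

$$f_\lambda(\cdot,\zeta_i)\ge A_y+X_y(\xi_i)-\lambda\rho_i,\qquad f_\lambda(\theta^*,\zeta_i)\le F^*+X_{\theta^*}(\xi_i)(\theta^*)+\lambda\rho_i.\tag{12}$$

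The first inequality follows by taking $\xi=\xi_i$ in the supremum and using convexity. The second follows from
$$l(\theta^*,\xi)\le l(\theta^*,\xi_i)+\lambda c(\xi,\zeta_i)+\lambda\rho_i.$$

Let $x_{j,y}$ be the average of $X_y(\xi_i)$ over block $j$. For $t>0$, let $\mathcal E(t)$ be the following event: for all $y\in\mathcal N$ and $Z\in\mathcal K_q$, at most $\kappa N$ blocks satisfy $P_Z(x_{j,y})>t^q$.

**Lemma 2.** *Let $N\ge\min\{4\varepsilon n,n\}$, and condition on clean and corrupted samples for which $\mathcal E(t)$ holds. With probability at least $1-\delta/2$ over the committees, the following statements hold.*

*(i) Every committee satisfies $\phi_T(\theta^*)\le F^*+r+t$.*

*(ii) For all $Z\in\mathcal K_q$, $y\in\mathcal N$ and $w>0$, at least half of the committees admit an affine function $\Pi\ge0$ on $\mathcal K_q$ such that $\Pi(Z)\le t^q/(\kappa w^{q-1})$ and*

$$\phi_T(\theta(Z'))\ge A_y(\theta(Z'))-r-w-\Pi(Z')\qquad\text{for all }Z'\in\mathcal K_q.\tag{13}$$

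*Proof.* Call a block *sound* if it is contained in $\mathcal I$ and its average displacement is at most $2\rho/\kappa$. At most $\varepsilon n$ blocks contain an outlier. This number is at most $N/4$ if $N\ge4\varepsilon n$, and equals $\varepsilon N$ if $N=n$. In both cases it is at most $(1/2-4\kappa)N$. The average displacements of the other blocks sum to at most $n\rho/b\le2N\rho$. By Markov's inequality, at least $(1/2+3\kappa)N$ blocks are sound. Hence each set
$$S(y,Z)=\{j\text{ sound}:P_Z(x_{j,y})\le t^q\}$$
has at least $(1/2+2\kappa)N$ elements.

Fix any set $S$ of at least this size. By Hoeffding's inequality, a committee fails to be $S$-regular with probability at most $e^{-2\kappa^2k}\le(\delta/(16N))^2$. Thus all committees are $S(\theta^*,Z_{\theta^*})$-regular, except with probability $\delta/4$. By (12), every $j$ in that set satisfies $f_j(\theta^*)\le F^*+t+r$. This proves (i).

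Next, take a union bound over all sets $S$ of that size or larger, and over all subsets of the committees. The probability that, for some $S$, more than half of the committees are not $S$-regular is at most
$$2^N\,2^N\,(\delta/(16N))^N=(\delta/(4N))^N\le\delta/4.$$
Outside this event, apply Lemma 1 with $S=S(y,Z)$, $A=A_y$ and $x_j=x_{j,y}$. Its hypothesis follows from (12). The last term of (4) defines the required $\Pi$. ∎

### 7.3 Proof of Theorem 1

**Lemma 3.** *Let $x_1,\dots,x_N$ be independent centered vectors in $\mathbb R^{d+1}$ with covariance at most $s^2I$. Let $N\ge d+1$ and $t=12s/\kappa$. With probability at least $1-e^{-\kappa^2N/2}$, every $Z\in\mathcal K_2$ has $P_Z(x_j)>t^2$ for at most $\kappa N$ indices.*

*Proof.* Identify $Z$ with its moment matrix. This matrix is positive semidefinite with trace at most $2$, and $P_Z(x)=x^\top Zx$. For a centered Gaussian vector $v$ with covariance $Z$, we have $\sqrt{P_Z(x)}=\sqrt{\pi/2}\;\mathbb E|\langle x,v\rangle|$ and $\mathbb E\|v\|\le\sqrt2$. Therefore
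$$R:=\sup_Z\frac{\#\{j:P_Z(x_j)>t^2\}}N\le\frac{\sqrt\pi}{Nt}\sup_{\|v\|\le1}\sum_j|\langle x_j,v\rangle|.$$
By symmetrization and contraction [21], with independent signs $\epsilon_j$, the last supremum has expectation at most
$$Ns+2\,\mathbb E\Big\|\sum_j\epsilon_jx_j\Big\|\le Ns+2s\sqrt{N(d+1)}\le3Ns.$$
Thus $\mathbb ER\le\kappa/2$. Changing one $x_j$ changes $R$ by at most $1/N$. The bounded differences inequality gives $\Pr(R>\kappa)\le e^{-\kappa^2N/2}$. ∎

By (11) and $b\ge n/(2N)$, Lemma 3 applies to $(x_{j,y})_j$ with $s^2=10\sigma^2D^2N/n$. Since $N\ge N_0\ge d+1$, a union bound over $\mathcal N$ shows that $\mathcal E(t)$ has probability at least $1-\delta/2$. The conclusions of Lemma 2 therefore hold with probability at least $1-\delta$. Note that
$$t+t/\kappa\le41\kappa^{-2}\sigma D\sqrt{N/n}.$$

By (i), every committee satisfies $\hat\phi_T(Z_{\theta^*})\le\phi_T(\theta^*)\le F^*+r+t$. This gives the first inequality in (6).

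For the second, fix $Z$, let $y\in\mathcal N$ be nearest to $\theta(Z)$, and take $w=t$ in (ii). The right side of (13) is affine in $Z'$, so it lies below $\hat\phi_T$. Evaluating at $Z'=Z$ and using (10), we find that at least half of the committees satisfy
$$\hat\phi_T(Z)\ge F(\theta(Z))-\eta-r-t-t/\kappa.$$
Keeping only these terms in (5) loses at most $\eta\log2\le\eta$. This proves (6).

An $\eta$-minimizer thus has excess risk at most $2r+2e_N+\eta$. The stated choice of $N$ satisfies $N/n\le C_\kappa(\varepsilon+\Gamma/n)$, which yields (7). ∎

### 7.4 Proof of Theorem 2

We use the following result [18, Theorem 1.6]. If $X$ is centered and $\|\langle X,v\rangle\|_{L^p}\le a\sqrt p\,\|v\|$ for all $v$ and all $p\ge1$, then for every even $q$ the polynomial $(Ca\sqrt q)^q\|v\|^q-\mathbb E\langle X,v\rangle^q$ is a sum of squares.

Apply this to $X_y$, substitute $v=(1,u)$, and use (3). For all $y$ and $Z$, we obtain
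$$\mathbb E\,P_Z(X_y)\le s^q,\qquad s:=C\sigma D\sqrt q.$$
Set $t=\sqrt{2/\kappa}\,s$ and $w=t\varepsilon^{-1/q}$. If the constant in the definition of $\tau$ is large enough, then

$$\tau\ge r+2w,\qquad s^q/w^{q-1}\le t^q/w^{q-1}=\varepsilon w\le\varepsilon\tau.\tag{14}$$

Consider the sets $\{x\in\mathbb R^{d+1}:p(x)>0\}$ with $\deg p\le q$. Their VC dimension is at most the dimension of this space of polynomials, which is at most $V=(d+2)^q$. The largest deviation between their empirical and true probabilities has expectation at most $C\sqrt{V/n}$ [21]. Apply the bounded differences inequality and a union bound over $\mathcal N$. With probability at least $1-\delta/2$, all these deviations are at most $\kappa\varepsilon$, for every sample $(x_{i,y})_{i\le n}$ with $y\in\mathcal N$.

On this event $\mathcal E(t)$ holds, because $\Pr(P_Z(X_y)>t^q)\le\kappa/2$ and $\kappa\varepsilon\le\kappa/2$. Moreover, suppose that $Y$ takes values in an interval of length $3\tau$ and has strict superlevel sets of the above form. Integrating over the level gives

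$$\Big|\frac1n\sum_iY(x_{i,y})-\mathbb E\,Y(X_y)\Big|\le3\tau\kappa\varepsilon\le\varepsilon\tau.\tag{15}$$

From now on we also assume the conclusions of Lemma 2. The total failure probability is at most $\delta$.

*Lower bound.* Fix $Z$, write $\theta=\theta(Z)$, and let $y\in\mathcal N$ be nearest to $\theta$. Let $T$ be one of the committees in Lemma 2(ii), so that $\Pi(Z)\le\varepsilon\tau/\kappa$. For $Z'\in\mathcal K_q$, write $\theta'=\theta(Z')$. By (13) and (14), every $i$ satisfies
$$\phi_{i,T}(\theta')\ge\phi_T(\theta')-\tau\ge A_y(\theta')-\Pi(Z')-2\tau.$$
For $i\in\mathcal I$, use $\phi_{i,T}\ge\min\{\phi_T+\tau,f_i\}$ together with (12)–(14). This gives
$$\begin{aligned}\phi_{i,T}(\theta')&\ge A_y(\theta')-\Pi(Z')-\lambda\rho_i+\min\{w,x_{i,y}(\theta')\}\\&\ge A_y(\theta')-\Pi(Z')-\lambda\rho_i+x_{i,y}(\theta')-P_{Z'}(x_{i,y})/w^{q-1}.\end{aligned}$$
The last step uses $\min\{w,z\}\ge z-z^q/w^{q-1}$ and Lemma 1. Both lower bounds on $\phi_{i,T}$ are affine in $Z'$, so they also bound $\hat\phi_{i,T}$.

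Define
$$Y(x)=\max\{-2\tau,\ x(\theta)-P_Z(x)/w^{q-1}\}.$$
The second entry is at most $w$, so $Y\in[-2\tau,\tau]$. We have shown that $\hat\phi_{i,T}(Z)$ is at least $A_y(\theta)-\Pi(Z)+Y(x_{i,y})$, minus $\lambda\rho_i$ if $i\in\mathcal I$, and minus $3\tau$ otherwise.

Since $X_y$ is centered, $\mathbb E\,Y(X_y)\ge-s^q/w^{q-1}\ge-\varepsilon\tau$. Average over $i$, and use (2), (10) and (15). Keeping half of the committees in (8), we obtain
$$\Psi^\tau(Z)\ge F(\theta(Z))-\lambda\rho-(5+1/\kappa)\varepsilon\tau-2\eta.$$

*Upper bound.* Lemma 2(i), (14) and $t\le w$ give $\phi_T(\theta^*)\le F^*+\tau-w$ for every $T$. Let
$$Y^*(x)=\operatorname{median}\{-w,\ x(\theta^*),\ 2\tau\}\in[-\tau,2\tau].$$
The median is monotone in its arguments. By (12), $\phi_{i,T}(\theta^*)$ is therefore at most $F^*+Y^*(x_{i,\theta^*})$, plus $\lambda\rho_i$ if $i\in\mathcal I$, and plus $3\tau$ otherwise.

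Since $\max\{-w,z\}\le z+z^q/w^{q-1}$, we have $\mathbb E\,Y^*(X_{\theta^*})\le\varepsilon\tau$. By (2) and (15),
$$\Psi^\tau(Z_{\theta^*})\le F^*+\lambda\rho+5\varepsilon\tau.$$

An $\eta$-minimizer thus has excess risk at most $2\lambda\rho+(10+1/\kappa)\varepsilon\tau+3\eta$. Substituting $\tau$ completes the proof. ∎

### 7.5 Proof of Theorem 3

We first verify (9). Its right side is a partial minimum of a sum of perspective functions, so it is convex in $Z$. Taking one $W_a$ equal to $Z$ shows that it is at most $\phi(\theta(Z))$. Jensen's inequality shows that it dominates every convex minorant of $\phi(\theta(\cdot))$. Hence it equals $\hat\phi$.

The objectives (5) and (8) are convex and nondecreasing in the envelope values. Step 4 is therefore a convex program. The $Z$-component of any $\eta$-optimal point is an $\eta$-minimizer of the original objective.

Represent functionals by their values on monomials. Eliminate $Z[1]=1$, and eliminate $W_K=Z-\sum_{a<K}W_a$ in each envelope. There are at most $n^2$ envelopes, each with $K\le2^{k+1}$ pieces. The number $p$ of remaining variables is thus polynomial.

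The ellipsoid method minimizes a convex function with values in $[-B',B']$ over a body with inner and outer radii $R_0$ and $R_1$ in $O(p^2\log(2+R_1/R_0+B'R_1/(R_0\eta)))$ steps [22, Theorem 2.4]. We check its requirements.

- *Range.* The weights $W_a[1]$ sum to one, so we may take $B'=B+\tau$.

- *Separation.* The cone $\mathcal C$ is defined by a positive semidefinite moment matrix, one linear inequality, and the condition $DW[u]\in W[1]\Theta$. Each of these can be separated efficiently.

- *Subgradients.* Let $\gamma\in\partial\varphi_a(\theta)$, where $\theta=DW[u]/W[1]$, or $\theta=0$ if $W=0$. A subgradient of the perspective at $W$ is the linear map $W'\mapsto W'[1](\varphi_a(\theta)-\langle\gamma,\theta\rangle)+D\langle\gamma,W'[u]\rangle$.

- *Outer radius.* The polynomial $(1+\|u\|^2)^{q/2}$ is a sum of the squares of all monomials of degree at most $q/2$, with coefficients at least one. So every feasible moment matrix has trace at most $2^{q/2}$, which bounds every variable.

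- *Inner radius.* Let $Z^\circ$ be expectation under the uniform law on $[-\frac1{2d},\frac1{2d}]^d$. It has $\theta(Z^\circ)=0$, and it has slack at least $3/4$ in the linear inequality. Its moment matrix is positive definite and rational, with bit size polynomial in $(d+1)^q$. Its least eigenvalue is therefore at least $2^{-\mathrm{poly}((d+1)^q)}$. Hence $\mathcal C$ contains a ball of radius $r_0$ about $Z^\circ$, with $\log(1/r_0)\le\mathrm{poly}((d+1)^q)+\log(D/D_0)$. The feasible body then contains the ball of radius $r_0/K^2$ about the point $Z=Z^\circ$, $W_a=Z^\circ/K$.

This proves the first claim.

For the second claim, keep the blocks fixed and compute $k$ as if $\delta=1$. Repeat Steps 2–4 independently $L=\lceil\log(4/\delta)\rceil\le N$ times, and keep the run with the smallest computed value. By the proof of Lemma 2, statement (ii) holds in every run, except with probability $L(4N)^{-N}\le\delta/4$. Statement (i) holds in some run, except with probability $4^{-L}\le\delta/4$.

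In Appendices 7.3 and 7.4, the lower bounds use only (ii) and the upper bounds use only (i). The selected run obeys the lower bound, and its value is no larger than that of a run that obeys the upper bound. The same excess risk bounds follow. ∎

### 7.6 Proof of Theorem 4

Let the grid consist of $n$ and those of $N_0,2N_0,4N_0,\dots$ that are less than $n$. It has at most $2+\log_2n$ elements. With probability at least $1-\delta$, (6) holds for every grid value $N\ge\min\{4\varepsilon n,n\}$.

For each grid value $N$, compute $v_N\in[\min\Psi_N,\ \min\Psi_N+\eta]$. For each grid value $N'$, minimize
$$H_{N'}(Z)=\max_{N\ge N'}\{\Psi_N(Z)-v_N-4e_N\}$$
to accuracy $\eta$, where $N$ ranges over the grid. After substituting (9), this is a convex program of the kind solved in Appendix 7.5. The computed value is an upper bound for $H_{N'}$ at the returned point. Accept $N'$ if this value is at most $\eta$. The value $N'=n$ is always accepted. Return $\theta(\hat Z)$, where $\hat Z$ is the point found for the smallest accepted $N'$.

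Let $N^*$ be the smallest grid value with $N\ge4\varepsilon n$ and $e_N\ge r$, or let $N^*=n$ if there is none. In the first case, (6) gives
$$\Psi_N(Z_{\theta^*})\le v_N+2r+2e_N\le v_N+4e_N$$
for all grid values $N\ge N^*$. Thus $N^*$ is accepted in both cases. It follows that $\Psi_{N^*}(\hat Z)\le v_{N^*}+4e_{N^*}+\eta$, and (6) yields
$$F(\theta(\hat Z))-F^*\le2r+6e_{N^*}+2\eta.$$

If $N^*>N_0$, some grid value that is at least $N^*/2$ violates one of the two defining conditions. In that case, $N^*\le8\varepsilon n$ or $e_{N^*}\le\sqrt2\,r$. In every case,
$$e_{N^*}\le C_\kappa\Big(\lambda\rho+\sigma D\sqrt{\varepsilon+\Gamma/n}+\eta\Big),$$
which completes the proof. ∎
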